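\documentclass[pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\btr}{\operatorname{\overline{Tr}}}
\newcommand{\Cat}{\mathrm{Cat}}
\newcommand{\poly}{\mathrm{Poly}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short proof that sparse random Hamiltonians are quantumly easy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Dalzell, Berta, Brand\~ao and Tropp showed that phase estimation on the maximally mixed state finds low-energy states of a sum of random signed Pauli strings. Their analysis imports spectral information from the Gaussian Unitary Ensemble through several Lindeberg exchange arguments and a concentration theorem for powers of the resolvent.

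We give a short proof that uses neither a Gaussian model nor a resolvent. Multiplication by the Hamiltonian splits into a near-isometry, its adjoint, and a small remainder. The expected moments are therefore Catalan numbers up to a relative error, and the low-energy states can be counted from the partition function at two temperatures. The parameters also improve. For $n$ qubits, accuracy $2^{-n/8}\le\epsilon\le1$, and a number of terms $m$ at least a large constant times $n^2/\epsilon^4$, a circuit of size $\poly(n,m,\epsilon^{-1})$ reaches the ground energy to relative error $\epsilon$, except on an $e^{-\Omega(n)}$ fraction of instances.
\end{abstract}

\maketitle

\section{Introduction}

When can a quantum computer find a low-energy state by guessing? Phase estimation on the maximally mixed state draws a uniformly random eigenstate and reports its energy. Repeating it is efficient if an inverse-polynomial fraction of the spectrum lies near the ground energy. Chen, Dalzell, Berta, Brand\~ao and Tropp~\cite{CDBBT} proved that this happens for a sum of polynomially many random Pauli strings.

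The algorithm is elementary, and the work lies in two spectral claims: no eigenvalue falls much below $-2$, and many eigenvalues lie close to $-2$. Both are familiar for the Gaussian Unitary Ensemble (GUE), and~\cite{CDBBT} transfers them from there. This raises a question.
\begin{quote}
\emph{Can the spectral edge of a sparse random Hamiltonian be found directly, without first solving a Gaussian model?}
\end{quote}
We show that it can, using one application of Bessel's inequality, a count of lattice paths, and a scalar martingale. The only outside results needed for the spectral claims are the Peierls--Bogoliubov and Golden--Thompson inequalities.

Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:ideas} outlines the argument. Section~\ref{sec:rmt} states the two random matrix estimates behind it and credits their precedents. Section~\ref{sec:comments} discusses the scope of the result. The appendices contain complete proofs.

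\subsection{Earlier approaches}

\begin{itemize}
\item \textbf{Lindeberg exchange.} The proof in~\cite{CDBBT} compares the model with the GUE three times: for moments, for powers of the resolvent, and for moments of the resolvent trace. It then needs a refined martingale inequality to concentrate that trace. The GUE side is handled by results from~\cite{BBvH} and a quantitative semicircle law.

\item \textbf{General universality theorems.} The comparison step can also be approached through the theory of Brailovskaya and van Handel~\cite{BvH}, for which Tropp~\cite{TroppExch} has given a more elementary proof, or through Tropp's comparison for extreme eigenvalues~\cite{TroppComp}. These results reduce the problem to a Gaussian one, whose norm has a short operator-theoretic bound~\cite{BKNPW}. One must still show that a typical instance has many eigenvalues near the edge.

\item \textbf{Free cumulants.} Ding, King and Schuster~\cite{DKS} expand the moments of a single instance in diagrams, with the different aim of simulating it classically. Their main theorem is stated for inverse temperatures $o(n/\log n)$ and inverse-polynomial failure probability.
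\end{itemize}

\section{Main Results}\label{sec:main}

The \emph{Pauli string ensemble} on $n$ qubits is
\begin{equation}\label{eq:model}
H:=\frac1{\sqrt m}\sum_{j=1}^m A_j,\qquad A_j:=r_j\sigma_j,
\end{equation}
where the strings $\sigma_j\in\{I,\sigma^x,\sigma^y,\sigma^z\}^{\otimes n}$ and the signs $r_j\in\{+1,-1\}$ are independent and uniform. Circuits consist of one- and two-qubit gates and may discard ancillas.

\begin{thm}[Preparing a low-energy state]\label{thm:main}
There are absolute constants $c_2,c_3>0$ with the following property. Suppose that
\[
2^{-n/8}\le\epsilon\le1\qquad\text{and}\qquad m\ge c_2\,n^2/\epsilon^4 .
\]
With probability at least $1-e^{-c_3n}$ over $H$ drawn from~\eqref{eq:model}, a circuit of size $\poly(n,m,\epsilon^{-1})$ prepares a state $\rho$ with
\[
\tr[\rho H]\le(1-\epsilon)\,\lambda_{\min}(H).
\]
\end{thm}

The proof is in Appendix~\ref{app:qpe}. We add two remarks.
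\begin{itemize}
\item \textbf{The original statement follows.} Choose $m=\lfloor(c_2+1)n^5/\epsilon^4\rfloor$. The circuit then has size $\poly(n,\epsilon^{-1})$, and the failure probability is at most $e^{-c_3n^{1/3}}$. This is the main theorem of~\cite{CDBBT} (Theorem~II.1 there), with $c_1=8$.

\item \textbf{The algorithm is unchanged.} For $n$ above an absolute constant, the circuit repeats phase estimation on the maximally mixed state. Each attempt succeeds with probability $\Omega(\epsilon^{3/2})$, as in~\cite{CDBBT}.
\end{itemize}

\section{Proof ideas}\label{sec:ideas}

Write $N:=2^n$ and $\btr:=N^{-1}\tr$. We call $H=m^{-1/2}\sum_{j=1}^mA_j$ an \emph{isotropic sum} if the $A_j$ are independent Hermitian $N\times N$ random matrices such that
\begin{enumerate}
\item[(a)] $A_j$ and $-A_j$ have the same distribution;
\item[(b)] the operator norm satisfies $\norm{A_j}\le\sqrt2$;
\item[(c)] the $N^2$ entries of $\sqrt N A_j$ are orthonormal as complex random variables.
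\end{enumerate}
The ensemble~\eqref{eq:model} is an isotropic sum. Indeed, (c) is checked by inspection for one qubit, and it is preserved by independent tensor products and signs. Property (c) implies
\begin{equation}\label{eq:iso}
\E A_j^2=I\qquad\text{and}\qquad
\E\,|\tr[\tau A_j]|^2=\frac{\tr[\tau^2]}N\le\frac1N
\quad\text{for every fixed state }\tau.
\end{equation}
The next theorem contains all that the algorithm needs to know about the spectrum.

\begin{thm}[The spectral edge]\label{thm:edge}
There are absolute constants $C,c>0$ with the following property. Let $H$ be an isotropic sum, let $0<\gamma\le1$, and suppose that $\min(m,N)\ge Cn^2/\gamma^4$. With probability at least $1-e^{-n}$,
\[
\norm H\le2+\gamma\qquad\text{and}\qquad
\#\{i:\lambda_i(H)\le-2+\gamma\}\ge c\,\gamma^{3/2}N .
\]
\end{thm}

The proof, in Appendix~\ref{app:edge}, rests on the following picture. Say that a random matrix has \emph{level} $k$ if it is a sum of terms that each depend on $k$ of the summands and are centered in each of them. Multiplying by $H$ can add a summand to a term, remove one, or act on one that is already present. Thus
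\[
H=\cL+\cL^\dagger+\cR,
\]
where $\cL$ raises the level and $\cR$ preserves it. At level $k$, only $k$ of the $m$ summands contribute to $\cR$, so $\cR$ is small. Property (c) makes $\cL$ nearly an isometry.

If $\cR=0$ and $\cL^\dagger\cL=1$ held exactly, then $\E\btr H^{2k}$ would count the paths of $2k$ up and down steps that start and end at level zero and never go below it. Their number is the Catalan number
\[
\Cat_k:=\frac1{k+1}\binom{2k}k=\int_{-2}^2x^{2k}\,\frac{\sqrt{4-x^2}}{2\pi}\,dx .
\]
We show that every such path has weight close to one, and that the other paths contribute little. The resulting error is \emph{relative} to $\Cat_k$. It therefore preserves the factor $k^{-3/2}$ in $\Cat_k\asymp4^kk^{-3/2}$, which records the density of states at the edge.

To pass from expectations to a typical instance, we use the partition function
\[
Z(\beta):=\btr e^{-\beta H}.
\]
Its logarithm barely responds to a new summand, because by~\eqref{eq:iso} that summand has almost no energy in the Gibbs state of the others. Comparing $Z(\beta)$ with $Z(2\beta)$ at $\beta\asymp1/\gamma$ then counts the low eigenvalues.

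\section{Two estimates for isotropic sums}\label{sec:rmt}

All errors are controlled by the single parameter
\[
\delta:=\frac3{\sqrt{\min(m,N)}} .
\]

\begin{thm}[Catalan moments]\label{thm:moments}
For every isotropic sum and every integer $k\ge0$,
\[
\left|\frac{\E\btr H^{2k}}{\Cat_k}-1\right|\le(1+2k\delta)^{2k}-1 .
\]
\end{thm}

\begin{thm}[The partition function]\label{thm:Z}
There is an absolute constant $K\ge1$ with the following property. Let $H$ be an isotropic sum, let $\beta\ge1$, and suppose that $\theta:=\beta^2\delta\le1/2000$. With probability at least $1-6e^{-1/\theta}$,
\[
K^{-1}\beta^{-3/2}\le e^{-2\beta}Z(\beta)\le K\beta^{-3/2}.
\]
\end{thm}

These are proved in Appendices~\ref{app:moments} and~\ref{app:Z}.

\subsection{Related work}

The levels are those of the Hoeffding, or Efron--Stein, decomposition~\cite{ES}. Splitting a random variable into raising, lowering and level-preserving parts is classical in quantum probability~\cite{HO}. So is the semicircle law for an isometry plus its adjoint~\cite{VDN}.

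The closest precedents for Theorem~\ref{thm:moments} are three recent papers. Basu, Kothari and Midha~\cite{BKM} find the spectral edge of the Sachdev--Ye--Kitaev model from approximate commutation relations for a creation operator. Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang~\cite{BKNPW} bound the norm of a general Gaussian series by writing it as $\cL+\cL^\dagger$ and controlling $\cL^\dagger\cL$ with the number operator. Our Lemma~\ref{lem:ladder} is a non-Gaussian version of that idea, and its off-diagonal estimate is the counterpart of their Proposition~1.3. They also announce operator-theoretic work on independent sums. Heidary~\cite{Heidary} represents finite-valued random variables by multiplication operators in his analysis of sparse subspace embeddings.

Our contribution is to apply this method directly to the sparse Hamiltonian, to extract a two-sided relative estimate for its moments, and to turn that estimate into an eigenvalue count.

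The concentration step in Theorem~\ref{thm:Z} is the usual Bernstein argument for martingales~\cite{Freedman}. The small variance in~\eqref{eq:iso} already drives the resolvent concentration in~\cite{CDBBT}. Anschuetz, Chen, Kiani and King~\cite{ACKK} use the same mechanism to compare quenched and annealed free energies.

\subsection{A further example}

The second model of~\cite{CDBBT} has summands $A_j=(Q_j+Q_j^\dagger)/\sqrt2$. Each $Q_j$ is an independent uniformly random permutation matrix whose rows are multiplied by independent uniform phases $(\pm1\pm i)/\sqrt2$. Properties (a) and (b) are clear. The phases have mean zero, as do their squares. Hence the entries of $\sqrt NQ_j$ and $\sqrt NQ_j^\dagger$ together form an orthonormal family, which gives (c). Theorem~\ref{thm:edge} therefore covers this model too.

\section{Comments on scope}\label{sec:comments}

As in~\cite{CDBBT}, the number of terms grows with the desired accuracy, and we do not claim that $n^2/\epsilon^4$ is optimal. Property (c) excludes local Hamiltonians. The circuit lower bound of~\cite{CDBBT} is a separate theorem with its own counting proof, which we do not revisit. We make no claim of classical hardness; see~\cite{DKS} for classical algorithms for this ensemble.

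\appendix

\section{Calculations for the moments}\label{app:moments}

\subsection{Raising and lowering the level}

Consider the Hilbert space of square-integrable $N\times N$ matrix-valued functions of $(A_1,\dots,A_m)$, with
\[
\ip XY:=\E\btr[X^\dagger Y],\qquad \norm X_2^2:=\ip XX .
\]
Let $\E_j$ average over $A_j$ alone, and put $\cD_j:=1-\E_j$. These operators are commuting orthogonal projections. \emph{Level $k$} is the eigenspace of $\sum_j\cD_j$ with eigenvalue $k$, which is the zero space unless $0\le k\le m$. The constant matrix $I$ is a unit vector at level zero.

Let $A_j$ act by left multiplication. This operator is self-adjoint and commutes with $\E_i$ for $i\ne j$. Since $A_j$ has mean zero, $\E_jA_j\E_j=0$, and so $A_j\E_j=\cD_jA_j\E_j$. Expanding $A_j=(\E_j+\cD_j)A_j(\E_j+\cD_j)$ gives
\[
H=\cL+\cL^\dagger+\cR,\qquad
\cL:=\frac1{\sqrt m}\sum_jA_j\E_j,\qquad
\cR:=\frac1{\sqrt m}\sum_j\cD_jA_j\cD_j .
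\]
The operator $\cD_jA_j\E_j$ changes the eigenvalue of $\cD_j$ from $0$ to $1$ and commutes with every other $\cD_i$. Thus $\cL$ raises the level by one and $\cL^\dagger$ lowers it by one, while $\cR$ preserves it.

\begin{lem}[Near-isometry]\label{lem:ladder}
On level $k$, the operators $\cR$ and $\cL^\dagger\cL-1$ have norm at most $k\delta$.
\end{lem}

\begin{proof}
Both operators are self-adjoint and preserve the level, so it suffices to bound their quadratic forms. Let $X$ be a unit vector at level $k$, so that $\sum_j\norm{\cD_jX}_2^2=k$. By (b),
\[
|\ip X{\cR X}|\le\sqrt{2/m}\,\sum_j\norm{\cD_jX}_2^2\le k\delta .
\]
Next, expand
\begin{equation}\label{eq:LL}
\norm{\cL X}_2^2=\frac1m\sum_{i,j}\ip{A_i\E_iX}{A_j\E_jX}.
\end{equation}
Since $\E A_j^2=I$, the term $i=j$ equals $\norm{\E_jX}_2^2=1-\norm{\cD_jX}_2^2$. The diagonal thus contributes $1-k/m$ to~\eqref{eq:LL}.

Now fix $i\ne j$. The vector $A_i\E_iX$ is fixed by $\cD_i$, and $A_j\E_jX$ is fixed by $\cD_j$. Moving each projection to the other side of the inner product gives
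\[
\ip{A_i\E_iX}{A_j\E_jX}=\ip{A_iU}{A_jV},\qquad
U:=\E_i\cD_jX,\quad V:=\E_j\cD_iX .
\]
Condition on the other $m-2$ summands, and let $\E'$ average over $A_i$ and $A_j$. Then $U$ depends only on $A_j$, and $V$ depends only on $A_i$. By independence,
\[
\E'\btr[U^\dagger A_iA_jV]
=\frac1N\sum_{a,b,c,d}\E'\big[\overline{U_{ad}}\,(A_j)_{bc}\big]\cdot\E'\big[(A_i)_{ab}\,V_{cd}\big].
\]
Property (c) and Bessel's inequality give
\[
\sum_{a,d}\sum_{b,c}\big|\E'\big[\overline{U_{ad}}\,(A_j)_{bc}\big]\big|^2
\le\frac1N\sum_{a,d}\E'|U_{ad}|^2=\E'\btr[U^\dagger U],
\]
and likewise for the factor containing $V$. Apply $|xy|\le(|x|^2+|y|^2)/2$ and remove the conditioning:
\[
|\ip{A_iU}{A_jV}|\le\frac{\norm U_2^2+\norm V_2^2}{2N}
\le\frac{\norm{\cD_jX}_2^2+\norm{\cD_iX}_2^2}{2N}.
\]
The off-diagonal terms therefore contribute at most $k/N$ in modulus to~\eqref{eq:LL}. Altogether, $\big|\norm{\cL X}_2^2-1\big|\le k/m+k/N\le k\delta$.
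\end{proof}

\subsection{Counting paths}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Put $\eta:=k\delta$. By Lemma~\ref{lem:ladder}, on levels $0,\dots,k$ we have
\[
\norm\cR\le\eta,\qquad\norm{\cL^\dagger\cL-1}\le\eta,\qquad
\norm\cL,\ \norm{\cL^\dagger}\le1+\eta .
\]
Expand $\E\btr H^{2k}=\ip I{(\cL+\cL^\dagger+\cR)^{2k}I}$ into words $w$, and call $\ip I{wI}$ the value of $w$. Read from right to left, a word is a path of up, down and flat steps starting at level zero. Its value vanishes unless the path ends at zero and never goes below zero. Such a path stays at levels at most $k$ and has an even number $2s$ of flat steps.

There are $\Cat_k$ of these paths with $s=0$. Each nonempty one has a peak, that is, an adjacent pair $\cL^\dagger\cL$. Deleting the pair leaves a shorter path of the same kind. If $2\ell$ letters remain, the deletion changes the value by at most $\eta(1+\eta)^{2\ell}$. The empty word has value one, so the original value differs from one by at most
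\[
\sum_{\ell=0}^{k-1}\eta(1+\eta)^{2\ell}\le(1+\eta)^{2k}-1 .
\]
For $s\ge1$ there are $\binom{2k}{2s}\Cat_{k-s}\le\binom{2k}{2s}\Cat_k$ paths, each with value at most $\eta^{2s}(1+\eta)^{2k-2s}$ in modulus. Summing,
\[
\left|\frac{\E\btr H^{2k}}{\Cat_k}-1\right|
\le\sum_{s=0}^k\binom{2k}{2s}\eta^{2s}(1+\eta)^{2k-2s}-1
\le(1+2\eta)^{2k}-1 .\qedhere
\]
\end{proof}

\section{Calculations for the partition function}\label{app:Z}

We use the Peierls--Bogoliubov and Golden--Thompson inequalities~\cite{Carlen,Bhatia}. For Hermitian matrices $Y,B$ and $\tau:=e^Y/\tr e^Y$, they state that
\begin{equation}\label{eq:PBGT}
\tr[\tau B]\le\log\frac{\tr e^{Y+B}}{\tr e^Y}\le\log\tr[\tau e^B].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:Z}]
\textbf{Step I: The mean.} The partition function of the semicircle law is
\[
z(\beta):=\sum_{k\ge0}\frac{\Cat_k\,\beta^{2k}}{(2k)!}
=\int_{-2}^2e^{-\beta x}\frac{\sqrt{4-x^2}}{2\pi}\,dx
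=\frac{e^{2\beta}}{2\pi\beta^{3/2}}\int_0^{4\beta}e^{-u}\sqrt{u(4-u/\beta)}\,du .
\]
For $\beta\ge1$, the last integral lies between two positive absolute constants. The odd moments of $H$ vanish by (a), so Theorem~\ref{thm:moments} gives
\[
|\E Z(\beta)-z(\beta)|\le\sum_{k\ge1}\frac{\beta^{2k}}{k!\,(k+1)!}\Big[(1+2k\delta)^{2k}-1\Big].
\]
For $k\le10\beta$, the bracket is at most $e^{400\theta}-1\le1/4$. For $k>10\beta$, the bound $k!\ge(k/e)^k$ shows that the whole term is at most $(e\beta/k+2e\beta\delta)^{2k}\le9^{-k}$. Since $z(\beta)\ge1$,
\begin{equation}\label{eq:mean}
|\E Z(\beta)-z(\beta)|\le z(\beta)/4+1/8\le z(\beta)/2 .
\end{equation}

\textbf{Step II: The effect of one summand.} Let $F:=\log Z(\beta)$. Fix $j$, and set
\[
B:=-\beta A_j/\sqrt m,\qquad Y:=-\beta H-B,\qquad F_j:=\log\btr e^Y .
\]
Neither $F_j$ nor the state $\tau=e^Y/\tr e^Y$ depends on $A_j$. Also, $\norm B\le\beta\sqrt{2/m}\le\theta/2$. From~\eqref{eq:PBGT} and the bound $e^x\le1+x+x^2$ for $|x|\le1$, we get
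\[
|F-F_j|\le\norm B\qquad\text{and}\qquad
\tr[\tau B]\le F-F_j\le\tr[\tau B]+\norm B^2 .
\]
Together with~\eqref{eq:iso}, the second estimate yields
\[
\big(\E_j(F-F_j)^2\big)^{1/2}\le\frac\beta{\sqrt{mN}}+\frac{2\beta^2}m\le\frac\theta{\sqrt m}.
\]
Since $F-\E_jF$ is obtained by centering $F-F_j$ over $A_j$, we conclude that
\begin{equation}\label{eq:incr}
|F-\E_jF|\le\theta\qquad\text{and}\qquad\E_j(F-\E_jF)^2\le\theta^2/m .
\end{equation}

\textbf{Step III: Concentration.} By independence, $F-\E F$ is the sum of the martingale differences $d_j:=\E[F-\E_jF\mid A_1,\dots,A_j]$. By~\eqref{eq:incr} and Jensen's inequality, $|d_j|\le\theta$ and $\E[d_j^2\mid A_1,\dots,A_{j-1}]\le\theta^2/m$. Using $e^x\le1+x+x^2$ again,
\[
\E[e^{\pm d_j/\theta}\mid A_1,\dots,A_{j-1}]\le1+1/m,
\qquad\text{and hence}\qquad
\E\,e^{\pm(F-\E F)/\theta}\le e .
\]
Markov's inequality gives $|F-\E F|\le1$ except with probability $2e^{1-1/\theta}\le6e^{-1/\theta}$. Jensen's inequality gives $1\le\E\,e^{F-\E F}\le e^\theta\le e$, so $|\E F-\log\E Z(\beta)|\le1$. Outside the exceptional event, $Z(\beta)$ is therefore within a factor $e^2$ of its mean. Combine this with~\eqref{eq:mean} and the formula for $z(\beta)$.
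\end{proof}

\section{Low-energy states}

\subsection{The norm and the number of low eigenvalues}\label{app:edge}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
The hypothesis gives $\delta\le3\gamma^2/(\sqrt C\,n)$. We take $C$ to be a sufficiently large absolute constant.

\textbf{The norm.} Let $k:=\lceil10n/\gamma\rceil$, so that $2k\delta\le\gamma/4$. Use $\norm H^{2k}\le N\btr H^{2k}$, Markov's inequality, Theorem~\ref{thm:moments}, and $\Cat_k\le4^k$:
\[
\Pr\big(\norm H>2+\gamma\big)
\le2^n\left(\frac{1+\gamma/4}{1+\gamma/2}\right)^{2k}
\le2^ne^{-k\gamma/3}\le e^{-2n}.
\]

\textbf{The count.} Let $K$ be as in Theorem~\ref{thm:Z}, and set
\[
t:=\log(6K^2),\qquad\beta:=t/\gamma\ge1,\qquad W(\beta):=\btr e^{-\beta(H+2)} .
\]
For large $C$ we have $(2\beta)^2\delta\le1/(2000n)$. The norm bound and the conclusions of Theorem~\ref{thm:Z} at $\beta$ and $2\beta$ then hold together, except with probability $e^{-2n}+12e^{-2000n}\le e^{-n}$. Work on this event, and let $p$ be the fraction of eigenvalues that are at most $-2+\gamma$.

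Every eigenvalue satisfies $\lambda+2\ge-\gamma$, so $e^{-2\beta(\lambda+2)}\le e^{2t}$. If $\lambda+2>\gamma$, we also have $e^{-2\beta(\lambda+2)}\le e^{-t}e^{-\beta(\lambda+2)}$. Averaging over the spectrum,
\[
W(2\beta)\le p\,e^{2t}+e^{-t}\,W(\beta).
\]
Since $2^{-3/2}>1/3$, it follows that
\[
p\,e^{2t}\ge\frac{\beta^{-3/2}}{3K}-\frac{K\beta^{-3/2}}{6K^2}
=\frac{\gamma^{3/2}}{6K\,t^{3/2}} .
\]
As $K$ and $t$ are absolute constants, $p\ge c\gamma^{3/2}$.
\end{proof}

\subsection{Phase estimation}\label{app:qpe}

We recall two standard facts~\cite[Secs.~4.7 and 5.2]{NC}. First, suppose that $\norm H\le3$. Phase estimation leaves each eigenvector of $H$ unchanged and reports its eigenvalue to within $\gamma$, except with probability $\xi$. It uses $\poly(\gamma^{-1},\xi^{-1})$ gates and controlled applications of $e^{iH/2}$. Second, for $H$ of the form~\eqref{eq:model}, the Trotter formula~\cite{Lloyd} implements the controlled $e^{iH/2}$ to operator-norm error $\zeta$ with $\poly(n,m,\zeta^{-1})$ gates.

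\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\gamma:=\epsilon/3$ and $c_2:=81C$, so that $m\ge Cn^2/\gamma^4$. Since $\epsilon^{-4}\le2^{n/2}$, we also have $N\ge Cn^2/\gamma^4$ once $n$ is at least an absolute constant $n_0\ge1$. Put $c_3:=(\log2)/n_0$.

If $n<n_0$, then $1-e^{-c_3n}\le1/2$. By symmetry, $\lambda_{\min}(H)\le0$ with probability at least $1/2$. In that case a ground state satisfies the required inequality, and a bounded number of gates prepares it.

Now let $n\ge n_0$, and work on the event of Theorem~\ref{thm:edge}. Run phase estimation on $T$ independent maximally mixed states, with
\[
T:=\big\lceil c^{-1}\gamma^{-3/2}\log(12/\gamma)\big\rceil,\qquad\xi:=\frac\gamma{12T}.
\]
Output the first register whose estimate is at most $-2+2\gamma$, or the last register if there is none.

Suppose first that the time evolutions are exact. Each run then draws a uniformly random vector from a fixed eigenbasis. Except with probability $(1-c\gamma^{3/2})^T+T\xi\le\gamma/6$, some run draws an eigenvalue at most $-2+\gamma$ and all the estimates are accurate. The output then has energy at most $-2+3\gamma$. Otherwise its energy is at most $3$. The mean energy is thus at most $-2+4\gamma$.

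An inverse-polynomial Trotter error $\zeta$ changes the output state by at most $\gamma/3$ in trace norm, and so changes its energy by at most $\gamma$. The resulting state $\rho$ satisfies
\[
\tr[\rho H]\le-2+5\gamma\le-(1-3\gamma)(2+\gamma)\le(1-\epsilon)\,\lambda_{\min}(H).
\]
Finally, prepare the maximally mixed states as halves of Bell pairs, defer the measurements, and select the output by controlled swaps. This gives a unitary circuit of size $\poly(n,m,\epsilon^{-1})$ whose output register is in the state $\rho$.
\end{proof}

\end{document}
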